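# A Short Proof of the Oracle Bound for Iterative Connecting Probability Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging an adjacency matrix over pairs of similar vertices is a natural way to estimate the connecting probabilities of a network. The main theorem of Qin, Yu and Li (2021) bounds the mean squared error of this average by a multiple of $(n^{-3}\log n)^{1/4}$ when the true similar vertices are known. We prove it in three short steps, using Markov's inequality, Hoeffding's inequality and the triangle inequality. The proof recovers the stated constants and probability. It also controls every entry, at the faster rate $n^{-1}\log n$. Their theorems on imperfect neighborhoods and on warm starts follow quickly. The source describes the true similar vertices in two inequivalent ways. Our proof covers the description that accompanies the theorem, and a counterexample shows that the theorem is false under the other.

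## 1 Introduction

An observed network gives only one Bernoulli trial for each pair of vertices, so estimating the connecting probabilities requires pooling observations. In this paper, we study the error made by pooling over the similar vertices of both endpoints.

For Lipschitz graphons, Gao et al. (2015) show that the minimax mean squared error has order $n^{-1}\log n$. Zhang et al. (2017) smooth over the neighbors of one endpoint and attain $(n^{-1}\log n)^{1/2}$ in polynomial time. Qin et al. (2021) smooth over both endpoints and update the neighbors repeatedly, a method they call ICE. Their Theorem 1 bounds the error of the oracle version, and sets the rate for all their other results. It relies on a counting lemma of Zhang et al. (2017) and carries three further deviation parameters. Guo et al. (2026) extend the theory to multi-layer networks, with the same lemma and more such parameters. Entrywise bounds for related averages are given by Eldridge et al. (2016) and Aalipur and Kilby (2026) in the one-sided case, and by Sadhukhan et al. (2024) in the two-sided case.

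We prove the oracle theorem with one deviation parameter and no imported lemma about graphons. Appendices A.1 and A.2 contain the whole proof. The tools are standard. The idea of counting latent neighbors comes from Zhang et al. (2017), and entrywise concentration followed by a union bound appears in Eldridge et al. (2016). Our observation is that these tools alone give the theorem, and more. Our comparison with Qin et al. (2021) and Guo et al. (2026) rests on their main texts, as we have not seen their supplementary proofs.

## 2 Framework

Let $V=[n]$ with $n\ge 8$, and let $\xi=(\xi_1,\dots,\xi_n)$ have independent Uniform$(0,1)$ coordinates. For a symmetric graphon $f:[0,1]^2\to[0,1]$, which may depend on $n$, put $P_{ij}=f(\xi_i,\xi_j)$. Given $\xi$, the entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli$(P_{ij})$, and $A_{ii}=0$. We write

$$\sigma=(n\log n)^{1/2},\qquad s=\lceil\sigma\rceil,\qquad h=\frac{\sigma}{n},\qquad r=\frac{\sqrt\sigma}{n}=(n^{-3}\log n)^{1/4}.$$

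Note that $h^2=n^{-1}\log n=o(r)$.

For $S,T\subseteq V$, let $\bar A(S,T)$ and $\bar P(S,T)$ be the averages of $\mathbf A$ and $\mathbf P$ over $S\times T$. Sets $S_1^*,\dots,S_n^*$ of true similar vertices define the oracle estimate

$$\widetilde P_{ij}=\bar A(S_i^*,S_j^*).\tag{1}$$

One ICE update of an estimate $\widehat{\mathbf P}^{(0)}$ replaces $S_i^*$ in (1) by the $s$ vertices $u\ne i$ with the smallest $\|\widehat{\mathbf P}^{(0)}_{u\cdot}-\widehat{\mathbf P}^{(0)}_{i\cdot}\|_2$. Ties are broken by label throughout.

We use the assumptions of Qin et al. (2021).

**Assumption 1** *There is a partition of $[0,1]$ into intervals $I_1,\dots,I_K$ such that $f$ is $L$-Lipschitz in each variable on every $I_k\times I_l$. The constant $L$ does not depend on $n$.*

**Assumption 2** *As $n\to\infty$, $\min_k|I_k|/h\to\infty$.*

## 3 Methodology

### 3.1 True Similar Vertices

Let $I(\xi_i)$ be the interval containing $\xi_i$, and set

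$$B_i(\rho)=\{u\ne i:\ \xi_u\in I(\xi_i),\ |\xi_u-\xi_i|\le\rho\}.$$

Fix $C_1>0$, and put $\beta=1+(C_1+4)^{1/2}>3$ and $\Delta_n=\beta h$. In the lead-up to their Theorem 1, Qin et al. (2021, Section 4) call the vertices in the latent window of radius $\Delta_n$ the similar vertex set. The following definition includes that choice.

**Definition 1** *Sets $S_1^*,\dots,S_n^*$ have radius $\rho$ if they are determined by $\xi$, have at least $s$ elements each, and, for every $i$ with $|B_i(\rho)|\ge s$, satisfy*

$$|P_{uj}-P_{ij}|\le L\rho\qquad\text{for all }u\in S_i^*,\ j\in V.\tag{2}$$

By Assumption 1, every $u\in B_i(\rho)$ satisfies the inequality in (2). This gives three examples, in which a set is completed arbitrarily when there are fewer than $s$ candidates.

- **(a)** The window $B_i(\Delta_n)$, or any $s$ of its elements chosen from $\xi$, has radius $\Delta_n$.
- **(b)** The $s$ nearest latent neighbors of $i$ within $I(\xi_i)$ have radius $\rho$ for every $\rho$.
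- **(c)** The $s$ other vertices whose rows are closest to $\mathbf P_{i\cdot}$ in the maximum norm have radius $\rho$ for every $\rho$.

### 3.2 Latent Similarity versus Euclidean Similarity

When motivating their algorithm, Qin et al. (2021, Section 2) describe $S_i^*$ differently, as the $s$ nearest vertices under

$$d^*_{iu}=\|\mathbf P_{i\cdot}-\mathbf P_{u\cdot}\|_2^2/n.$$

We call these the *Euclidean sets*. They need not satisfy (2), and Theorem 4 shows that the oracle theorem fails for them. Of the two descriptions, only the latent one makes the theorem true.

### 3.3 Concentrating before Squaring

Expanding the squared error of (1) produces dependent products of edges. We avoid these products. Given $\xi$, the entry $\widetilde P_{ij}$ is a linear function of independent edges, each counted at most twice. We bound this linear function for all $(i,j)$ at once and square only at the end. Dependence between different entries then plays no role.

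## 4 Theoretical Properties

We begin with a finite-sample bound. Its condition on the intervals holds for large $n$ under Assumption 2.

**Theorem 1** *Suppose that Assumption 1 holds, that $\min_k|I_k|\ge\sqrt3\,h$, and that the sets $S_i^*$ have radius $\rho\ge\sqrt3\,h$. For every $x>0$, with probability at least $1-2ne^{-\sigma/6}-2n^{2-x}$,*

$$\max_{i,j}|\widetilde P_{ij}-P_{ij}|\le 2L\rho+\frac{1+\sqrt x}{\sqrt n}.\tag{3}$$

With $\rho=\Delta_n$ and a fixed $x>2$, every squared error is $O(n^{-1}\log n)$. Another choice of $x$ gives the original statement.

**Corollary 1 (Theorem 1 of Qin et al., 2021)** *Suppose that Assumptions 1 and 2 hold and that the sets $S_i^*$ have radius $\Delta_n$. Fix $C_2,\dots,C_6>0$ and put $C_*=\max\{C_1/4,\,2C_2/3,\,2C_3/3,\,C_4/2\}$. For all sufficiently large $n$ satisfying*

$$n^{-2}+(C_4+8)^{1/2}n^{-1}\le\big[C_5-(C_2+3)^{1/2}-(C_3+3)^{1/2}\big]\,r,\tag{4}$$

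$$8L^2\beta h^2\le(C_6-2C_5)\,r,\tag{5}$$

*we have, with probability at least $1-8n^{-C_*}$,*

$$n^{-2}\|\widetilde{\mathbf P}-\mathbf P\|_F^2\le\max_{i,j}(\widetilde P_{ij}-P_{ij})^2\le C_6\,(n^{-3}\log n)^{1/4}.\tag{6}$$

As in the source, the constants are fixed and $n$ is large. For examples (b) and (c), the only requirements beyond (4) and (5) are

$$\min_k|I_k|\ge\sqrt3\,h,\qquad \sigma\ge\max\{6(C_*+1)\log n,\ (C_*+2)^2\}.\tag{7}$$

For general sets of radius $\Delta_n$, it suffices to add $8L^2\Delta_n^2\le(C_6-6)r$.

The rate survives some mistakes in the selection of neighbors, even mistakes that depend on $\mathbf A$.

**Theorem 2** *Suppose that Assumptions 1 and 2 hold, that the sets $S_i^*$ have size $s$ and radius $\Delta_n$, and that all $P_{ij}$ lie in a fixed interval $[a,b]$ with $a<b$. Fix $c>0$ and $C_8>C_7>0$, and put $e(n)=\sigma^2\sqrt{C_7r}/(b-a)$. For large $n$, the following holds with probability at least $1-8n^{-c}$. Every family $S_1,\dots,S_n$ of sets of size $s$ with*

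$$\max_{i,j}\big|(S_i\times S_j)\setminus(S_i^*\times S_j^*)\big|\le e(n)$$

*satisfies $\max_{i,j}(\bar A(S_i,S_j)-P_{ij})^2\le C_8r$.*

This contains Theorem 2 of Qin et al. (2021), which has the same $e(n)$ and requires $C_8>2C_5+4C_7$. Their Theorem 3 concerns a warm start, and holds under either description of the similar vertices.

**Theorem 3** *Keep the assumptions and constants of Corollary 1, but let $S_i^*\subseteq V\setminus\{i\}$ be any sets of size $s$ determined by $\xi$. Suppose that (4), (5) and (7) hold. Suppose also that*

$$\max_i\|\widehat{\mathbf P}^{(0)}_{i\cdot}-\mathbf P_{i\cdot}\|_2^2/n\le C_9E(n)$$

*with probability at least $1-n^{-C_{10}}$, where $C_9E(n)>0$. Define*

$$C(n)=\min\{|P_{uj}-P_{ij}|:\ i,j\in V,\ u\notin S_i^*\cup\{i\}\}.$$

*Outside an event of probability at most $8n^{-C_*}+n^{-C_{10}}$, the condition $C(n)^2\ge8L^2\Delta_n^2+20C_9E(n)$ implies that the ICE update of $\widehat{\mathbf P}^{(0)}$ equals $\widetilde{\mathbf P}$ and satisfies (6).*

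This separation condition, taken from the source, is very restrictive. The proof shows that it forces $B_i(\sqrt3h)=B_i(\Delta_n)$ for every $i$, outside the exceptional event.

Finally, we determine what is true for the Euclidean sets. None of the results above depends on this.

**Theorem 4** *Let $S_i^*$ be the Euclidean sets.*

*(i) Suppose that Assumption 1 holds and $\min_k|I_k|\ge\sqrt3\,h$. Put $\kappa=\max_u|\{i:u\in S_i^*\}|/s$. For every $x>0$, with the probability given in Theorem 1,*

$$n^{-1}\|\widetilde{\mathbf P}-\mathbf P\|_F\le\sqrt3\,(1+\sqrt\kappa)Lh+\frac{1+\sqrt x}{\sqrt n}.$$

*(ii) There is a sequence of graphons satisfying Assumptions 1 and 2 with $L=1$ for which, with probability tending to one,*

$$n^{-2}\|\widetilde{\mathbf P}-\mathbf P\|_F^2\ge\frac{1-o(1)}{\sqrt n\,\log^2 n}.$$

By (i), the Euclidean sets attain the rate $r$ whenever $\kappa=O(r/h^2)$. Since always $\kappa\le1/h$, the two parts show that their worst-case rate is $n^{-1/2}$ up to logarithms, which is slower than $r$.

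An ICE update started at $\mathbf P$ selects exactly the Euclidean sets. Hence (ii) also contradicts Theorem 4 of Qin et al. (2021) as stated, which bounds the mean squared change in such an update by $O(r)$.

## 5 Conclusions

The oracle theorem for ICE follows from three facts: latent windows contain enough vertices, rectangle averages concentrate, and $\mathbf P$ is nearly constant on the rectangles used. The last fact can fail for Euclidean neighbors when a few vertices belong to almost every neighborhood. Theorem 4(i) suggests limiting how often a vertex may be selected. Whether this helps the fully data-driven iteration is left open.

## Appendix A: Proof of the Main Theorem

We use Theorem 2 of Hoeffding (1963). If $Z$ is a sum of independent variables lying in intervals of lengths $w_k$, then

$$\Pr(|Z-\mathbb EZ|>t)\le2\exp\Big(-2t^2\Big/\sum_k w_k^2\Big).$$

### A.1 Proof of Theorem 1

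*Step 1: counting.* Given $\xi_i$, the count $N=|B_i(\sqrt3h)|$ is Binomial$(n-1,p)$ with $p\ge\sqrt3h$, because $|I(\xi_i)|\ge\sqrt3h$. Markov's inequality applied to $2^{-N}$ gives

$$\Pr(N<s\mid\xi_i)\le2^{\sigma}(1-p/2)^{n-1}\le2e^{-(\sqrt3/2-\log2)\sigma}\le2e^{-\sigma/6}.$$

Thus, except with probability $2ne^{-\sigma/6}$, every $B_i(\rho)$ has at least $s$ elements, and (2) holds for every $i$.

*Step 2: noise.* Condition on $\xi$. Fix sets $S,T$ of size at least $s$, and put $M=|S||T|\ge n\log n$. Then

$$M\bar A(S,T)=\sum_{u<v}w_{uv}A_{uv},\qquad w_{uv}\in\{0,1,2\},\qquad \sum w_{uv}^2\le2\sum w_{uv}\le2M.$$

The mean of $\bar A(S,T)$ differs from $\bar P(S,T)$ only through the diagonal, and so by at most $|S\cap T|/M\le1/s\le n^{-1/2}$. Hoeffding's inequality with $t=M\sqrt{x/n}$ yields

$$\Pr\left(|\bar A(S,T)-\bar P(S,T)|>\frac{1+\sqrt x}{\sqrt n}\ \Big|\ \xi\right)\le2e^{-Mx/n}\le2n^{-x}.\tag{8}$$

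Apply this to the $n^2$ pairs $(S_i^*,S_j^*)$, which are determined by $\xi$. The total failure probability is at most $2n^{2-x}$.

*Step 3: bias.* For $u\in S_i^*$ and $v\in S_j^*$, symmetry and (2) give

$$|P_{uv}-P_{ij}|\le|P_{uv}-P_{iv}|+|P_{iv}-P_{ij}|\le2L\rho.\tag{9}$$

Hence $|\bar P(S_i^*,S_j^*)-P_{ij}|\le2L\rho$. Adding the bound of Step 2 proves (3). ∎

### A.2 Proof of Corollary 1

Take $x=\sqrt\sigma=nr$ in Theorem 1. Condition (7) holds for large $n$ and makes the failure probability at most $4n^{-C_*}$. Since $x\ge2$, we have $(1+\sqrt x)^2\le3x$, so squaring (3) gives

$$\max_{i,j}(\widetilde P_{ij}-P_{ij})^2\le8L^2\rho^2+6r.$$

By (4), $C_5>2\sqrt3$. Then (5) gives $C_6r\ge8L^2\beta h^2+4\sqrt3\,r$. Since $4\sqrt3>6$ and $\Delta_n^2=o(r)$, taking $\rho=\Delta_n$ proves (6) for large $n$.

In examples (b) and (c) we may take $\rho=\sqrt3h$. Then $\rho^2\le\beta h^2$, and no further condition on $n$ is needed. ∎

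## Appendix B: Proofs of the Other Results

### B.1 Proof of Theorem 2

Put $m=\lfloor e(n)/s\rfloor=O(\sigma\sqrt r)$. Each vertex of $S_i\setminus S_i^*$ contributes $s$ pairs outside $S_i^*\times S_j^*$, so $|S_i\setminus S_i^*|\le m$. Thus $S_i$ arises from $S_i^*$ by $m$ replacements, some possibly trivial, and there are at most $n^{2m}$ possibilities for it. All admissible rectangles therefore belong to a family of size at most $n^{2+4m}$ that is determined by $\xi$.

Apply (8) to this family with $x=c+2+4m$. Since $x/n=O(1/n+h\sqrt r)=o(r)$, all these rectangles have noise $o(\sqrt r)$, except with probability $2n^{-c}$.

On the event of Step 1, use (9) for the pairs inside $S_i^*\times S_j^*$ and the bound $b-a$ for the others. This gives

$$|\bar P(S_i,S_j)-P_{ij}|\le2L\Delta_n+(b-a)e(n)/s^2\le\sqrt{C_7r}+o(\sqrt r).$$

For large $n$, every squared error is therefore at most $(C_7+o(1))r\le C_8r$. The failure probability is at most $2ne^{-\sigma/6}+2n^{-c}\le8n^{-c}$. ∎

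### B.2 Proof of Theorem 3

Put $\gamma=\sqrt{C_9E(n)}$. Work on the event that the initial bound holds, that $|B_i(\sqrt3h)|\ge s$ for all $i$, and that the bounds of Step 2 hold with $x=\sqrt\sigma$. Neither the count nor Step 2 uses (2), so this event has the required probability.

By Cauchy–Schwarz and the separation condition,

$$(L\Delta_n+4\gamma)^2\le\left(\tfrac18+\tfrac{16}{20}\right)(8L^2\Delta_n^2+20\gamma^2)<C(n)^2.$$

In particular $C(n)>L\Delta_n$, so $B_i(\sqrt3h)\subseteq B_i(\Delta_n)\subseteq S_i^*$. Comparing sizes, the three sets are equal. Hence (2) holds with $\rho=\sqrt3h$, and Step 3 and Appendix A.2 give (6).

In the norm $n^{-1/2}\|\cdot\|_2$, rows $i$ and $u$ of $\widehat{\mathbf P}^{(0)}$ are at distance at most $L\Delta_n+2\gamma$ if $u\in S_i^*$. For every other $u\ne i$, the distance is at least $C(n)-2\gamma$, which is strictly larger. The update therefore selects exactly $S_i^*$. ∎

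### B.3 Proof of Theorem 4

*Part (i).* Let $W_{iu}=\mathbb I(u\in S_i^*)/s$, so that $\widetilde{\mathbf P}=\mathbf W\mathbf A\mathbf W^\top$. The row sums of $\mathbf W$ equal 1 and its column sums are at most $\kappa$, so $\|\mathbf W\|_{\rm op}\le\sqrt\kappa$.

When $|B_i(\sqrt3h)|\ge s$ for all $i$, every $u\in S_i^*$ has $d_{iu}^*\le3L^2h^2$. Hence $\mathbf R=\mathbf W\mathbf P-\mathbf P$ satisfies $\|\mathbf R\|_F\le\sqrt3\,nLh$. The identity

$$\mathbf W\mathbf P\mathbf W^\top-\mathbf P=\mathbf R\mathbf W^\top+\mathbf R^\top$$

bounds the bias by $(1+\sqrt\kappa)\|\mathbf R\|_F$. Step 2 bounds the noise.

*Part (ii).* The construction uses the familiar fact that nearly orthogonal vectors of equal length are closer to the origin than to one another. Central points thus become hubs (see Radovanović et al., 2010).

Put $\delta=n^{-1/2}$, $\eta=\delta\log n$ and $\epsilon=n^{-1/4}/\log n$. With $I_1=[0,\eta)$ and $I_2=[\eta,1]$, define

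$$f(y,z)=\tfrac12+\epsilon\,\mathbb I(y,z\in I_1)+\delta\cos(yz/\delta)\,\mathbb I(y,z\in I_2).$$

Assumption 1 holds with $L=1$. Assumption 2 holds because $\eta/h=\sqrt{\log n}$. One may subdivide $I_2$ if $K$ is required to grow. Let $H=\{u:\xi_u\in I_1\}$, and for $i,u\notin H$ put

$$G_{iu}=\frac1n\sum_{k\notin H}\cos(\xi_i\xi_k/\delta)\cos(\xi_u\xi_k/\delta).$$

Write $\operatorname{sinc}t=(\sin t)/t$, with $\operatorname{sinc}0=1$. The following three statements hold with probability tending to one.

1. We have $s\le|H|\le2n\eta$. This follows from Chebyshev's inequality, since $s=o(n\eta)$.

2. Each $\xi_i$ has at most $10\sqrt n$ other latent positions within distance $3\delta$. Indeed, Markov's inequality applied to $2^{\text{count}}$ bounds the total failure probability by $n2^{-10\sqrt n}(1+6\delta)^n=o(1)$.

3. Uniformly over $i,u\notin H$, we have $G_{iu}=\frac12\operatorname{sinc}((\xi_i-\xi_u)/\delta)+o(1)$. To see this, condition on $\xi_i$ and $\xi_u$, and apply Hoeffding's inequality to the terms $k\ne i,u$. Except with probability $2e^{-\sqrt n/2}$, the value $G_{iu}$ is within $n^{-1/4}+4/n$ of
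$$\int_\eta^1\cos\frac{\xi_iz}{\delta}\cos\frac{\xi_uz}{\delta}\,dz=\frac12\operatorname{sinc}\frac{\xi_i-\xi_u}{\delta}+\frac12\operatorname{sinc}\frac{\xi_i+\xi_u}{\delta}+O(\eta).$$
The second term is $O(\delta/\eta)=o(1)$. Now take a union bound over $i$ and $u$.

Fix $i\notin H$. For $u\in H$, since $\epsilon^2\eta=\delta^2/\log n$,

$$d_{iu}^*=\delta^2G_{ii}+\epsilon^2|H|/n=\left(\tfrac12+o(1)\right)\delta^2.$$

For $u\notin H$ with $|\xi_u-\xi_i|\ge3\delta$,

$$d_{iu}^*=\delta^2(G_{ii}+G_{uu}-2G_{iu})\ge\left(\tfrac23-o(1)\right)\delta^2.$$

Since $|H|\ge s$, no vertex of the second kind is selected for large $n$, however ties are broken. So all but at most $10\sqrt n=o(s)$ elements of $S_i^*$ lie in $H$. Uniformly over $i,j\notin H$, it follows that

$$\bar P(S_i^*,S_j^*)\ge\tfrac12+(1-o(1))\epsilon-\delta,\qquad P_{ij}\le\tfrac12+\delta.$$

By Step 2 with $x=4$, the noise is at most $3\delta$ in every entry with probability tending to one. As $\delta=o(\epsilon)$, we obtain $\widetilde P_{ij}-P_{ij}\ge(1-o(1))\epsilon$ for all $i,j\notin H$. There are $(1-o(1))n^2$ such pairs, and $\epsilon^2=1/(\sqrt n\log^2n)$. ∎
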